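\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\pto}{\overset{p}{\longrightarrow}}

\begin{document}

\title{\bf A Short Proof that Three-Way Balancing Weights Converge to the Importance or Overlap Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sample weights are a basic tool for carrying individualized treatment rules from a source population to a target population. Chen, Huling, Chen and Yu proposed weights that minimize a penalized three-way kernel discrepancy. They proved that these converge to the importance weights or to the overlap weights, depending on a hyperparameter. Their proof passes to an infinite-dimensional dual problem and localizes an empirical process there, once for each limit. We give a short elementary proof that treats both limits together. It compares the optimal weights with a post-stratified version of their limit and then expands a square. The only probabilistic estimate it needs is the variance of a sample mean. The proof applies under weaker regularity conditions than the original, and with or without a non-negativity constraint on the weights.
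\end{abstract}

\section{Introduction}

An \textit{individualized treatment rule} (ITR) recommends a treatment on the basis of a subject's covariates. Many learning methods choose the rule that maximizes a weighted average of observed outcomes \citep{zhao2012}. When observational data from a source population are used to serve a different target population, two weighting schemes are natural. The \textit{importance weights} correct for both confounding and covariate shift, but they can be highly variable. The \textit{overlap weights} of \citet{li2018} correct only for confounding and are more stable.

\citet{chen2024} connected these schemes through one quadratic program, which balances the treated group, the control group and the target sample over a reproducing kernel Hilbert space (RKHS). Their main theorem states that the solution converges in empirical mean square to the importance weights whenever the target sample enters the objective, and to the overlap weights otherwise. The proof computes a Fenchel--Rockafellar dual on a product of two RKHSs, introduces an auxiliary minimization problem, and localizes the dual solution using a Donsker condition. It relies on four lemmas, and adapts the argument and imports empirical process estimates from \citet{hirshberg2021}, who proved the analogous result for unconstrained minimax linear weights. Convergence is also known for related objectives: see \citet{singh2021} for rates under smoothness conditions and a heavier penalty, and \citet{son2026} for the weights of \citet{wong2018}. We know of no other proof for the three-way problem.

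A much easier argument is to compare the objective at the optimum with its value at the true weights. This yields an imbalance of order $n^{-1/2}$ \citep{wong2018,kallus2020}. As \citet{hirshberg2019} point out, it cannot yield a smaller order, because the true weights themselves have an imbalance of that size. The same obstacle keeps it from identifying the limit of the weights. In Monte Carlo integration, \citet{liu2017} and \citet{li2024} obtained discrepancies of order $o(n^{-1/2})$ by comparison with better reference weights, which they built from eigenfunctions of the kernel and analyzed with concentration inequalities.

The aim of this paper is to prove the full theorem of \citet{chen2024} by one such comparison. Our reference weights are the limiting weights, post-stratified on a fixed finite partition. Post-stratification and its variance reduction are classical in survey sampling \citep{holt1979}; see \citet{yao2026} for a recent use in importance sampling. Our last step, which deduces convergence from a norm bound and weak convergence, is the standard one in Tikhonov regularization \citep{engl1996}. Our contribution is to show that these two elementary ideas replace the duality and the empirical process theory entirely, for both limits at once.

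\section{Preliminaries}

Let $(X_i,S_i,A_i)$, $i=1,\dots,n$, be i.i.d. Here $X_i\in\cX\subset\mathbb{R}^p$ is a covariate vector, $S_i$ equals $1$ in the source population and $0$ in the target population, and $0<\E(S)<1$. The treatment $A_i\in\{0,1\}$ is observed only when $S_i=1$. The index sets $\cS=\{i:S_i=1\}$ and $\cT=\{i:S_i=0\}$ have sizes $n_s$ and $n_t$, and $\cS_a=\{i\in\cS:A_i=a\}$. We write $P_X$, $P_\cS$ and $P_\cT$ for the laws of $X$ overall, given $S=1$ and given $S=0$. The empirical versions of the last two are $P_{n,\cS}$ and $P_{n,\cT}$. For a measure $P$, we abbreviate $\int g\,\mathrm{d}P$ to $Pg$.

Let $\pi(x)=\prob(A=1\mid X=x,S=1)$ and $\rho(x)=\prob(S=1\mid X=x)$, and let $\cH$ be an RKHS on $\cX$ with kernel $K$.

\begin{assumption}\label{a:pos}
(Positivity) For some $c>0$, almost surely $c\le\pi(X)\le1-c$ and $\rho(X)\ge c$.
\end{assumption}

\begin{assumption}\label{a:ker}
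(Kernel) $\kappa^2=\sup_xK(x,x)$ is finite, and $\cH$ is a separable space of measurable functions that is dense in $L^2(P_X)$.
\end{assumption}

Both assumptions follow from those of \citet{chen2024}. The first is their Assumptions 2 and 4. For the second, they take $K$ bounded and $\cH$ universal, that is, a uniformly dense subspace of the continuous functions on a compact $\cX$. Such a space is dense in $L^2(P_X)$. It is also separable, since an element orthogonal to $K(x,\cdot)$ for all $x$ in a countable dense set vanishes by continuity. We do not use their remaining conditions, namely the Donsker property, continuity of $\pi$ and $\rho$, a continuous covariate density and $K\ge0$.

The importance weights and the overlap weights are
\begin{align*}
w^*(a,x)&=\left\{\frac{a}{\pi(x)}+\frac{1-a}{1-\pi(x)}\right\}\frac{\E(S)\{1-\rho(x)\}}{\{1-\E(S)\}\rho(x)},\\
w^\dagger(a,x)&=\left\{\frac{a}{\pi(x)}+\frac{1-a}{1-\pi(x)}\right\}\frac{\pi(x)\{1-\pi(x)\}}{C_\pi},
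\end{align*}
where $C_\pi=P_\cS\{\pi(1-\pi)\}$. By Bayes' rule, the last factor of $w^*$ is $\mathrm{d}P_\cT/\mathrm{d}P_\cS$. The last factor of $w^\dagger$ is $\mathrm{d}P^\dagger/\mathrm{d}P_\cS$ for a probability measure $P^\dagger$, the overlap population. By Assumption \ref{a:pos}, we may take both weighting functions to be bounded and non-negative.

\section{Method}

\subsection{The three-way balancing problem}

Let $\phi(x)=K(x,\cdot)$, so that $\|\phi(x)\|_\cH\le\kappa$ and $\langle h,\phi(x)\rangle_\cH=h(x)$ for $h\in\cH$. The latter identity and separability make $\phi$ measurable. The maximum mean discrepancy \citep{gretton2012} is
\[
\MMD(P,P')=\sup_{\|h\|_\cH\le1}(P-P')h=\|(P-P')\phi\|_\cH .
\]
For a vector $w=(w_i)_{i\in\cS}$, put $P_a^w=n_s^{-1}\sum_{i\in\cS_a}w_i\delta_{X_i}$. Given $\alpha\in[0,1]$, the three-way imbalance is
\[
D(w)=\alpha\,\MMD(P_1^w,P_{n,\cT})^2+\alpha\,\MMD(P_0^w,P_{n,\cT})^2+(1-\alpha)\,\MMD(P_1^w,P_0^w)^2 .
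\]
For a fixed $\lambda>0$, \citet{chen2024} minimize $D(w)+\lambda n_s^{-2}\sum_{i\in\cS}w_i^2$ over weights normalized within each treatment group. Write $\langle w,w'\rangle_n=n_s^{-1}\sum_{i\in\cS}w_iw_i'$, with norm $\|\cdot\|_n$. After multiplication by $n_s/\lambda$, their problem is
\begin{equation}\label{eq:prog}
\min_w\ L(w)=\|w\|_n^2+\frac{n_s}{\lambda}D(w)
\qquad\text{subject to}\qquad
\sum_{i\in\cS_1}w_i=\sum_{i\in\cS_0}w_i=n_s .
\end{equation}
The objective is strongly convex. Hence there is a unique solution $\hat w$ when both groups are non-empty, an event whose probability tends to one.

\subsection{Reference weights: post-stratifying the limit}

We describe the idea before stating the result. Let $v$ be the vector of claimed limiting weights. Since
\[
\|\hat w-v\|_n^2=\|\hat w\|_n^2-2\langle\hat w,v\rangle_n+\|v\|_n^2,
\]
it suffices that, asymptotically, $\|\hat w\|_n^2\le\|v\|_n^2$ and $\langle\hat w,v\rangle_n=\|v\|_n^2$. The inner product is a sum of two weighted averages of fixed covariate functions, so covariate balance determines its limit.

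The norm bound calls for a feasible vector that is close to $v$ and has $n_sD$ close to zero. Normalizing $v$ is not enough, since sampling noise leaves $n_sD$ of order one. We therefore cut $\cX$ into finitely many cells and normalize $v$ within each cell, so that the samples being balanced give the cell equal mass. Every function that is constant on the cells is then balanced exactly. Only the variation of $\phi$ within cells contributes noise, and a fine partition makes this variation small.

\subsection{Asymptotic properties}

The following statement contains Theorem 1 of \citet{chen2024}.

\begin{theorem}\label{thm}
Let Assumptions \ref{a:pos} and \ref{a:ker} hold, and let $\hat w$ solve \eqref{eq:prog}, with or without the additional constraint $w\ge0$. Put $v=w^*$ if $0<\alpha\le1$ and $v=w^\dagger$ if $\alpha=0$. Then
\begin{equation}\label{eq:main}
\frac1{n_s}\sum_{i\in\cS}\{\hat w_i-v(A_i,X_i)\}^2\pto0 .
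\end{equation}
Moreover, $n_sD(\hat w)\pto0$.
\end{theorem}

The complete proof is in Section \ref{sec:proof} of the Supplementary Material below. For fixed hyperparameters, the limit jumps at $\alpha=0$. The same proof shows that the change from one limit to the other takes place when $\alpha$ is of order $\lambda/n$.

\begin{corollary}\label{cor}
In Theorem \ref{thm}, replace $\alpha$ and $\lambda$ by non-random sequences $\alpha_n\in[0,1]$ and $\lambda_n=o(n)$ with $\inf_n\lambda_n>0$. Then \eqref{eq:main} holds with $v=w^*$ if $n\alpha_n/\lambda_n\to\infty$, and with $v=w^\dagger$ if $n\alpha_n/\lambda_n\to0$.
\end{corollary}

\section{Discussion}

We have derived the limits of the three-way balancing weights directly from the problem that defines them. The proof uses only the feasibility of $\hat w$ and the inequality $L(\hat w)\le L(\tilde w)$ for explicit non-negative weights $\tilde w$. This is why a sign constraint needs no extra work. The proof also shows why the overlap weights arise at $\alpha=0$. The sum $w^\dagger(0,x)+w^\dagger(1,x)$ is constant, so balance between the two treatment groups already determines $\langle\hat w,w^\dagger\rangle_n$.

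The argument gives no rate in \eqref{eq:main}. It also uses the Hilbert space structure of the discrepancy, so it does not replace the results of \citet{hirshberg2021} for general Donsker classes. The behavior of the weights when $n\alpha_n/\lambda_n$ has a finite positive limit is left for future work.

\newpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

\noindent{\large Supplementary Material}

\section{Technical proofs}

We condition on $S_1,S_2,\dots$ throughout, which suffices by bounded convergence. The source and target samples are then i.i.d.\ samples of non-random sizes, with $n_s/n\to\E(S)\in(0,1)$.

\subsection{Proof of Theorem \ref{thm}}\label{sec:proof}

To treat both cases together, set
\[
(v,Q,Q_n)=
\begin{cases}
(w^*,\,P_\cT,\,P_{n,\cT}),&\text{if }\alpha>0,\\
(w^\dagger,\,P^\dagger,\,P^\dagger),&\text{if }\alpha=0.
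\end{cases}
\]
Write $v_a=v(a,\cdot)$, and let $v$ also denote the vector $(v(A_i,X_i))_{i\in\cS}$.

Let $g$ be bounded and measurable, with values in $\mathbb{R}$ or $\cH$. Since $\pi v_1=(1-\pi)v_0=\mathrm{d}Q/\mathrm{d}P_\cS$, the quantity $P_a^vg$ is an average of $n_s$ i.i.d.\ terms with mean $Qg$ and second moment at most $\|v_a\|_\infty Q\|g\|^2$. Likewise, $Q_ng$ either equals $Qg$ or is the average of $g$ over $n_t$ draws from $Q$. Independent centered terms are orthogonal, so for large $n$
\begin{equation}\label{eq:var}
\E\|(P_a^v-Q)g\|^2+\E\|(Q_n-Q)g\|^2\le\frac{C}{n_s}\,Q\|g\|^2 ,
\end{equation}
where $C$ depends on neither $g$ nor $n$. In particular,
\[
\|v\|_n^2=P_0^vv_0+P_1^vv_1\pto\gamma:=Q(v_0+v_1).
\]
Step 1 bounds the optimal value, Step 2 finds the limit of $\langle\hat w,v\rangle_n$, and Step 3 combines them.

\paragraph{Step 1.} We show that
\begin{equation}\label{eq:value}
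L(\hat w)=\|\hat w\|_n^2+\frac{n_s}{\lambda}D(\hat w)\le\gamma+o_p(1).
\end{equation}

Fix $\epsilon>0$. As $\cH$ is separable, $\cX$ splits into countably many measurable cells, within each of which $\|\phi(x)-\phi(x')\|_\cH\le\epsilon$. Merge all but finitely many into one cell of $Q$-measure at most $\epsilon^2$, and absorb any $Q$-null cell into a non-null one. Call the resulting cells $B_1,\dots,B_m$; they do not depend on $n$. Let $R(x)$ be $\phi(x)$ minus the $Q$-average of $\phi$ over the cell containing $x$. Then $\|R\|_\cH\le2\kappa$ everywhere, and $\|R\|_\cH\le\epsilon$ outside a set of $Q$-measure at most $\epsilon^2$. Thus
\begin{equation}\label{eq:R}
Q(R\ind_{B_j})=0\quad\text{for all }j,\qquad Q\|R\|_\cH^2\le(1+4\kappa^2)\epsilon^2 .
\end{equation}

Define the reference weights by
\[
\tilde w_i=r_{aj}\,v_a(X_i)\quad\text{for }i\in\cS_a,\ X_i\in B_j,
\qquad\text{where}\quad r_{aj}=\frac{Q_n(B_j)}{P_a^v(B_j)} .
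\]
By \eqref{eq:var}, the numerator and denominator both tend to $Q(B_j)>0$ in probability. So $\tilde w$ is defined with probability tending to one, $r_{aj}\pto1$, and $\|\tilde w\|_n^2\pto\gamma$. By construction, $\tilde w\ge0$ and $P_a^{\tilde w}(B_j)=Q_n(B_j)$. Summing over $j$ shows that $\tilde w$ is feasible. Since $\phi-R$ is constant on each cell, we also have
\[
(P_a^{\tilde w}-Q_n)\phi=(P_a^{\tilde w}-Q_n)R=(P_a^v-Q_n)R+\sum_{j=1}^m(r_{aj}-1)\,P_a^v(R\ind_{B_j}).
\]
Each $P_a^v(R\ind_{B_j})$ is $O_p(n_s^{-1/2})$ by \eqref{eq:var} and \eqref{eq:R}, so the last sum is $o_p(n_s^{-1/2})$. Recall that $Q_n=P_{n,\cT}$ if $\alpha>0$. Using $\|y+z\|^2\le2\|y\|^2+2\|z\|^2$ twice, we get
\[
n_sD(\tilde w)\le2n_s\sum_{a=0}^1\|(P_a^{\tilde w}-Q_n)\phi\|_\cH^2\le U_n+o_p(1),
\qquad U_n=4n_s\sum_{a=0}^1\|(P_a^v-Q_n)R\|_\cH^2 .
\]
Hence $L(\hat w)\le L(\tilde w)\le\gamma+U_n/\lambda+o_p(1)$. For every $\delta>0$, Markov's inequality, \eqref{eq:var} and \eqref{eq:R} now give
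\[
\limsup_{n\to\infty}\prob\{L(\hat w)>\gamma+2\delta\}
\le\limsup_{n\to\infty}\frac{\E U_n}{\lambda\delta}
\le\frac{16C(1+4\kappa^2)\epsilon^2}{\lambda\delta}.
\]
The left-hand side does not depend on $\epsilon$, so it is zero. This proves \eqref{eq:value}.

\paragraph{Step 2.} We show that $\langle\hat w,v\rangle_n\pto\gamma$.

If $\alpha>0$, let $\Delta=P_a^{\hat w}-P_{n,\cT}$ for either value of $a$. If $\alpha=0$, let $\Delta=P_0^{\hat w}-P_1^{\hat w}$. By \eqref{eq:value}, $\|\hat w\|_n^2\le\gamma+o_p(1)$ and $D(\hat w)\pto0$, so $\|\Delta\phi\|_\cH\pto0$. For a bounded measurable real function $f$ and any $h\in\cH$, write $\Delta f=\Delta h+\Delta(f-h)$. The Cauchy--Schwarz inequality and the law of large numbers give
\begin{align*}
|\Delta f|
&\le\|h\|_\cH\|\Delta\phi\|_\cH+2\|\hat w\|_n\|f-h\|_{L^2(P_{n,\cS})}+\|f-h\|_{L^2(P_{n,\cT})}\\
&\le2\gamma^{1/2}\|f-h\|_{L^2(P_\cS)}+\|f-h\|_{L^2(P_\cT)}+o_p(1).
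\end{align*}
Both $P_\cS$ and $P_\cT$ are bounded by multiples of $P_X$, and $\cH$ is dense in $L^2(P_X)$. So we can choose $h$ to make the last two norms arbitrarily small, and therefore $\Delta f\pto0$.

We apply this to $\langle\hat w,v\rangle_n=P_0^{\hat w}v_0+P_1^{\hat w}v_1$. If $\alpha>0$, then
\[
\langle\hat w,v\rangle_n=P_{n,\cT}(v_0+v_1)+o_p(1)\pto\gamma .
\]
If $\alpha=0$, then $v_0+v_1=\pi/C_\pi+(1-\pi)/C_\pi$ is constant, and hence equal to $\gamma$. As $P_1^{\hat w}$ has total mass one,
\[
\langle\hat w,v\rangle_n=P_1^{\hat w}(v_0+v_1)+\Delta v_0=\gamma+\Delta v_0\pto\gamma .
\]

\paragraph{Step 3.} By Steps 1 and 2,
\[
\|\hat w-v\|_n^2=\|\hat w\|_n^2-2\langle\hat w,v\rangle_n+\|v\|_n^2\le\gamma-2\gamma+\gamma+o_p(1)=o_p(1),
\]
which is \eqref{eq:main}. It follows that $\|\hat w\|_n^2\pto\gamma$, and then \eqref{eq:value} gives $n_sD(\hat w)\pto0$. \qed

\subsection{Proof of Corollary \ref{cor}}

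Use the first choice of $(v,Q,Q_n)$ if $n\alpha_n/\lambda_n\to\infty$, and the second if $n\alpha_n/\lambda_n\to0$. Given this choice, $\tilde w$ and $U_n$ do not involve the hyperparameters, and $1/\lambda_n$ is bounded. Step 1 therefore changes only in the second case, where the two terms of $D(\tilde w)$ involving $P_{n,\cT}$ must also be bounded. The discrepancy between two probability measures is at most $2\kappa$, so these terms add at most $8\kappa^2n_s\alpha_n/\lambda_n\to0$ to $L(\tilde w)$.

Thus \eqref{eq:value} holds in both cases, and $D(\hat w)=O_p(\lambda_n/n)$. Dividing by $\alpha_n$ in the first case, and by $1-\alpha_n\to1$ in the second, gives $\|\Delta\phi\|_\cH\pto0$ for the corresponding $\Delta$ of Step 2. The rest of the proof of \eqref{eq:main} is unchanged. \qed

\end{document}
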